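# Critical weakness parameters for the residual and Chebyshevian Lebesgue constants

Claude

*Autonomous unpublished manuscript*

**Abstract** For a quasi-greedy basis, passing from the greedy algorithm to its $t$-weak version multiplies the residual and Chebyshevian Lebesgue constants by a factor of order $1/t$. We show how this fails for general bounded Markushevich bases of real Banach spaces. For each $\tau\in(0,1)$ we construct such a basis whose residual constants are bounded when $t>\tau$, and grow almost linearly when $t\le\tau$. In particular, a partially greedy Markushevich basis need not be quasi-greedy. We also find all functions of $t$ that occur as upper growth exponents. For the residual constants, every non-increasing $\beta:(0,1]\to[0,1]$ occurs, already for Schauder bases. For the Chebyshevian constants, the only further restriction is $\beta\le2\beta(1)$, and the examples are Markushevich bases of Hilbert space.

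**Keywords** Weak greedy algorithm · Lebesgue constant · Partially greedy basis · Markushevich basis

**Mathematics Subject Classification** Primary 46B15; Secondary 41A65

## 1 Introduction

This note concerns the price of relaxing the greedy algorithm. We show that a fixed weakness parameter, however close to $1$, can change the order of growth of the Lebesgue constants.

All Banach spaces are real and infinite dimensional. A *basis* of $X$ means a bounded Markushevich basis. This is a biorthogonal system $(e_i,e_i^*)_{i\in\mathbb N}$ such that the $e_i$ span a dense subspace, the $e_i^*$ separate points, and $\kappa=\sup_{i,j}\|e_i\|\|e_j^*\|<\infty$. We write $x_i=e_i^*(x)$ and $\|x\|_\infty=\max_i|x_i|$, and $(x_m^*)$ is the decreasing rearrangement of $(|x_i|)$. For finite $A\subset\mathbb N$, let
$$P_Ax=\sum_{i\in A}x_ie_i,\qquad \mathbf 1_A=\sum_{i\in A}e_i,\qquad X_A=\operatorname{span}[e_i:i\in A].$$
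The best $n$-term error is $\sigma_n(x)=\inf_{|B|=n}\operatorname{dist}(x,X_B)$.

For $t\in(0,1]$, a finite set $A$ is *$t$-greedy* for $x$ if $\min_{i\in A}|x_i|\ge t\max_{i\notin A}|x_i|$. When $t=1$ it is called *greedy*. Following Dilworth, Kutzarova and Oikhberg [12], we consider the least constants for which
$$\begin{aligned}
\|x-P_Ax\|&\le \mathbf L(n,t)\,\sigma_n(x),\\
\operatorname{dist}(x,X_A)&\le \mathbf L_{\rm ch}(n,t)\,\sigma_n(x),\\
\|x-P_Ax\|&\le \mathbf L_{\rm re}(n,t)\,\|x-P_{[1,n]}x\|,
\end{aligned}$$
whenever $A$ is $t$-greedy for $x$ and $|A|=n$. These are the ordinary, *Chebyshevian* and *residual* Lebesgue constants. A basis is *quasi-greedy* if $\|P_Ax\|\le C\|x\|$ for all $x$ and all greedy sets $A$. It is *partially greedy* if $\sup_n\mathbf L_{\rm re}(n,1)<\infty$.

Both $\mathbf L_{\rm ch}(n,t)$ and $\mathbf L_{\rm re}(n,t)$ are non-increasing in $t$, and lie between $1$ and $1+2\kappa n/t$ (see [8, Theorem 1.1] and Lemma 2.1). Hence the *growth exponents*
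$$\beta_{\rm ch}(t)=\limsup_n\frac{\log\mathbf L_{\rm ch}(n,t)}{\log n},\qquad \beta_{\rm re}(t)=\limsup_n\frac{\log\mathbf L_{\rm re}(n,t)}{\log n}$$
are non-increasing functions from $(0,1]$ to $[0,1]$.

For a quasi-greedy basis, [12, Theorems 4.1 and 5.1] show that $t\mathbf L_{\rm ch}(n,t)$ and $t\mathbf L_{\rm re}(n,t)$ are comparable to the disjoint democracy parameter and the conservative parameter, respectively. In particular,
$$\mathbf L_{\rm ch}(n,t)\le \frac Ct\,\mathbf L_{\rm ch}(n,1),\qquad \mathbf L_{\rm re}(n,t)\le \frac Ct\,\mathbf L_{\rm re}(n,1). \tag{1.1}$$
We ask how much of (1.1) remains true without quasi-greediness.

Earlier results suggest that $t$ should play a minor role. The analogue of (1.1) for $\mathbf L$ holds for every basis, as one sees by combining the description of $\mathbf L(n,1)$ in [1] with the decomposition in [12, Lemma 3.4]. The general estimates for $\mathbf L_{\rm ch}$ in [8, Theorems 1.1–1.3] are affine in $1/t$; see also [10] for further inequalities. Neither quasi-greediness [13] nor the boundedness of $\mathbf L_{\rm ch}(\cdot,t)$ [6] depends on $t$.

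Partially greedy Schauder bases are quasi-greedy [11], so their residual constants are bounded for every $t$. Berasategui, Berná and Lassalle [5, Section 5] asked whether every partially greedy Markushevich basis is quasi-greedy, and proved this when the constant is $1$.

The note is organized as follows. Section 2 contains the restrictions that every partially greedy basis must satisfy. In Section 3 we prove the main result, Theorem 3.1, which shows that these restrictions are sharp. It gives a basis with $\mathbf L_{\rm re}(n,t)\le40/(t-\tau)$ for $t>\tau$, while $\mathbf L_{\rm re}(n,\tau)/n$ tends to zero as slowly as we please. This answers the question from [5] in the negative. Theorems 4.1 and 5.1 describe all possible functions $\beta_{\rm re}$ and $\beta_{\rm ch}$. The necessary condition in Theorem 5.1 is essentially due to Berasategui and Lassalle [6,7]; our contribution there is its sufficiency.

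## 2 Preliminary results

We first express $\mathbf L_{\rm re}$ in terms of vectors supported beyond $n$. The decomposition in part (1) is the one used in [11,12].

**Lemma 2.1** *Fix $n\in\mathbb N$ and $t\in(0,1]$.*

1. *Let $A$ be $t$-greedy for $x$, with $|A|=n$. Put $y=x-P_{[1,n]}x$, $D=A\setminus[1,n]$ and $B=[1,n]\setminus A$. Then $|B|=|D|\le n$, the set $D$ is $t$-greedy for $y$, and*
$$x-P_Ax=y-P_Dy+P_Bx,\qquad \|P_Bx\|_\infty\le t^{-1}\min_{i\in D}|y_i|.$$
2. *Let $y$ be supported in $(n,\infty)$, and let $D\subset(n,\infty)$ be $t$-greedy for $y$. Suppose $B\subset[1,n]$, $|B|=|D|$, and $w\in X_B$ satisfies $\|w\|_\infty\le t^{-1}\min_{i\in D}|y_i|$. Then*
$$\max\{\|y-P_Dy\|,\|w\|\}\le\mathbf L_{\rm re}(n,t)\|y\|.$$

*Proof* Part (1) follows from the definitions. For (2), let $B'=[1,n]\setminus B$. If $c$ is large, $D\cup B'$ is $t$-greedy for $y\pm w+c\mathbf 1_{B'}$. Thus $\|y-P_Dy\pm w\|\le\mathbf L_{\rm re}(n,t)\|y\|$. Take the half-sum and the half-difference. □

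The rescaling argument in the next proof comes from Berasategui and Berná [3, Lemma 3.7], who applied it to the greedy algorithm with gaps.

**Proposition 2.2** *Suppose $(e_i)$ is partially greedy.*

1. *The set of $t$ for which $\sup_n\mathbf L_{\rm re}(n,t)=\infty$ is either empty, or equal to $(0,\tau]$ for some $\tau<1$. In the second case,*
$$\sup_n\mathbf L_{\rm re}(n,t)\ge\frac{\tau}{t-\tau}\qquad(\tau<t\le1).$$
2. *For each $t$, $\mathbf L_{\rm re}(n,t)=o(n)$.*

*Proof* (1) Let $s<t$ and $r=t/s$. If $A$ is $s$-greedy for $x$, it is $t$-greedy for $x'=x+(r-1)P_Ax$. In the notation of Lemma 2.1(1),
$$x'-P_Ax'=x-P_Ax,\qquad x'-P_{[1,n]}x'=ry-(r-1)(y-P_Dy).$$
By Lemma 2.1(2), $\mathbf L_{\rm re}(n,s)\le\mathbf L_{\rm re}(n,t)\big(r+(r-1)\mathbf L_{\rm re}(n,s)\big)$. So if $\mathbf L_{\rm re}(\cdot,s)$ is unbounded, then
$$\sup_n\mathbf L_{\rm re}(n,t)\ge\frac{s}{t-s}. \tag{2.1}$$
Let $\tau$ be the supremum of such $s$. Taking $t=\tau$ and $s\uparrow\tau$ in (2.1), we see that $\mathbf L_{\rm re}(\cdot,\tau)$ is unbounded. Hence $\tau<1$, and (2.1) holds with $s=\tau$.

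(2) Put $\Lambda=\sup_n\mathbf L_{\rm re}(n,1)$ and $\Phi(m)=\max\{\|w\|:w\in X_{[1,m]},\ \|w\|_\infty\le1\}$. Take $x,y,B,D$ as in Lemma 2.1(1). Applying Lemma 2.1(2) to greedy sets of $y$ gives
$$\|P_Bx\|\le t^{-1}\Lambda\|y\|,\qquad y_m^*\,\Phi(m)\le\Lambda\|y\|\quad(m\le n).$$
If $\Phi$ is bounded, then $\|P_Dy\|\le\|y\|_\infty\sup\Phi$. Otherwise $\Phi(m)\uparrow\infty$, and
$$\|P_Dy\|\le\Lambda\|y\|\sup_i\|e_i\|\sum_{m\le n}\frac1{\Phi(m)}=o(n)\|y\|.\qquad\square$$

The next lemma lets us realize an arbitrary monotone function using countably many weakness parameters.

**Lemma 2.3** *Let $\beta:(0,1]\to[0,1]$ be non-increasing. There are sequences $(s_q)\subset(0,1]$ and $(T_q)\subset[1,\infty)$ such that, for all $t\in(0,1]$ and $\varepsilon>0$:*

1. *infinitely many $q$ satisfy $s_q\ge t$ and $\beta(s_q)\ge\beta(t)-\varepsilon$;*
2. *there is $C_{t,\varepsilon}$ such that $\beta(s_q)>\beta(t)+\varepsilon$ implies $s_q<t$ and $(t-s_q)^{-1}\le C_{t,\varepsilon}+\log T_q$.*

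*Proof* Let $Q$ consist of the rationals in $(0,1]$ and the discontinuities of $\beta$. Let $(s_q)$ list each point of $Q$ infinitely often. Choose $T_q$ so that $\log T_q\ge|s_q-s_p|^{-1}$ whenever $p<q$ and $s_p\ne s_q$.

Part (1) is clear for $t\in Q$, and follows from continuity otherwise. In (2), monotonicity gives $s_q<t$. If $\beta$ is continuous at $t$, the differences $t-s_q$ in question are bounded away from $0$. If not, $t=s_p$ for some $p$. The choice of $T_q$ then covers $q>p$, and $C_{t,\varepsilon}$ covers the finitely many other $q$. □

## 3 A critical parameter for partial greediness

**Theorem 3.1** *Let $\tau\in(0,1)$, and let $\omega:\mathbb N\to[1,\infty)$ tend to infinity. There is a Banach space with a basis satisfying $\|e_i\|=\|e_i^*\|=1$ such that, for every $n$,*
$$\mathbf L_{\rm re}(n,t)\le\frac{40}{t-\tau}\quad(\tau<t\le1),\qquad \mathbf L_{\rm re}(n,t)\ge\frac{\tau n}{4\omega(n)}\quad(0<t\le\tau).$$
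*This basis is partially greedy, but not quasi-greedy.*

By Proposition 2.2, the theorem covers every possible critical value, the order $(t-\tau)^{-1}$ cannot be lowered, and $\omega$ cannot be taken bounded.

We start from an unconditional norm, and then make certain vectors $\mathbf 1_{R_j}+\tau\mathbf 1_{S_j}$ short. The set $S_j$ spans a copy of $\ell_1^{|S_j|}$. For $t\le\tau$, the algorithm may enter $S_j$ at once. For $t>\tau$ it must first exhaust $R_j$, and by that time $[1,n]$ contains a substantial part of $R_j$.

**The construction.** Choose $0=\lambda_0<\lambda_1<\cdots$, with non-decreasing gaps of length at least $1$, so that $\omega(n)\ge l+1$ when $\log n\ge\lambda_l$. Let $g(\lambda_l)=l$, and interpolate linearly. Then $g$ is concave, hence subadditive, and $g(u)\le u$.

Put $\phi(a)=1+g(\log a)$ for $a\ge1$. This function increases to infinity, $\phi(1)=1$, $\phi(n)\le2\omega(n)$, and
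$$\phi(ab)\le\phi(a)+\phi(b)-1\le\phi(a)+\log b\qquad(a,b\ge1). \tag{3.1}$$
In particular, $\phi(ab)\le\min\{b,2\sqrt b\}\,\phi(a)$, so $\phi(a)/a$ is non-increasing.

Pick integers $r_j$, $j\ge1$, with $r_{j+1}\ge4r_j$ and $\phi(r_j)\ge4^j$. Then $r_j\ge4^j$, and
$$\sum_{j:\,r_j<m}\frac{r_j}{\phi(r_j)}\le\frac m{\phi(m)}\sum_{j:\,r_j<m}2\sqrt{\frac{r_j}m}\le\frac{4m}{\phi(m)}. \tag{3.2}$$
Define
$$R_j=\{2^j(2l-1):1\le l\le r_j\},\qquad \nu_j=\phi(2^j),\qquad \psi(i)=\min\{\nu_j:i\le\max R_j\}.$$
The $R_j$ are disjoint sets of even integers. The function $\psi\ge1$ is non-decreasing and unbounded.

Call a finite set $F$ *admissible* if $|F|\le\psi(\min F)$. Subsets of admissible sets are admissible, and
$$|F|\le\nu_j\quad\text{if $F$ is admissible and meets $R_j$.} \tag{3.3}$$
Choose disjoint admissible sets $S_j$ of odd integers with $|S_j|=2^j<\min S_j$. The vectors
$$v_j=\mathbf 1_{R_j}+\tau\mathbf 1_{S_j}$$
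have disjoint finite supports.

Let $E$ be the completion of $c_{00}$ under $\|h\|_E=\max\{\|h\|_\phi,\|h\|_\psi\}$, where
$$\|h\|_\phi=\sup_{0<|F|<\infty}\frac{\phi(|F|)}{|F|}\sum_{i\in F}|h_i|,\qquad \|h\|_\psi=\sup_{F\text{ admissible}}\sum_{i\in F}|h_i|.$$
The second norm is of Schreier type; such norms are a known source of partially greedy bases, see [9]. The unit vectors form a normalized $1$-unconditional basis of $E$.

Finally, let $X\subset c_0$ consist of the sequences for which
$$\|x\|=\inf\Big\{\|h\|_E+\sum_j\nu_j|c_j|:\ x=h+\sum_jc_jv_j,\ h\in E\Big\}$$
is finite. We have $\|x\|_\infty\le\|x\|$, and $X$ is a quotient of the direct sum of $E$ and a weighted $\ell_1$ space. Thus $X$ is a Banach space in which $c_{00}$ is dense. Since $\|x\|\le\|x\|_E$ on $c_{00}$, the unit vectors form a basis of $X$ with $\|e_i\|=\|e_i^*\|=1$.

**Lemma 3.2** *Let $t>\tau$. Suppose $y\in X$ is supported in $(n,\infty)$, and $D$ is $t$-greedy for $y$, with $|D|\le n$. Then*
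$$\|P_Dy\|_E\le\frac{19t}{t-\tau}\|y\|.$$

*Proof* By homogeneity, it suffices to prove the bound $19t/(t-\tau)$ when
$$y=h+z,\qquad z=\sum_jc_jv_j,\qquad \|h\|_E+\sum_j\nu_j|c_j|\le1.$$
Put $M=\max_{i\notin D}|y_i|$. We need two estimates for $c_j$. The first is
$$|c_j|\,\phi(\min\{n,r_j\})\le2. \tag{3.4}$$
To see this, let $l=|R_j\cap[1,n]|$. If $l=0$, then $n<2^j$, so $\phi(n)\le\nu_j$ and (3.4) holds. If $l\ge1$, then $h=-c_j$ on $R_j\cap[1,n]$, because $y$ vanishes there. Hence $|c_j|\phi(l)\le\|h\|_E$, which settles the case $l=r_j$. If $1\le l<r_j$, then $n<2^j(2l+1)\le3\cdot2^jl$. By (3.1),
$$\phi(n)\le\phi(l)+\nu_j-1+\log3\le\phi(l)+2\nu_j,$$
and (3.4) follows again.

The second estimate is
$$|c_j|\le M+\frac4{\phi(r_j)}\le M+4^{1-j}. \tag{3.5}$$
For $n\ge r_j/2$, this follows from (3.4). For $n<r_j/2$, we have $|R_j\setminus D|\ge r_j/2$, while $\sum_{i\in R_j}|h_i|\le r_j/\phi(r_j)$. So some $i\in R_j\setminus D$ satisfies $|h_i|\le2/\phi(r_j)$. Now (3.5) follows from $|c_j|\le|y_i|+|h_i|$.

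Next we bound $\|P_Dy\|_\phi$. As $\phi(m)/m$ is non-increasing, only sets $F\subset D$ need be considered. Let $m=|F|\le n$. By (3.4), the indices $j$ with $r_j\ge m$ together contribute at most $2m/\phi(m)$ to $\sum_{i\in F}|z_i|$. If $r_j<m$, then $|c_j|\le2/\phi(r_j)$, and $|\operatorname{supp}v_j|\le2r_j$. By (3.2), these indices together contribute at most $16m/\phi(m)$. Adding the contribution of $h$, we get $\|P_Dy\|_\phi\le19$.

It remains to bound $\|P_Dy\|_\psi$. Let $F\subset D$ be admissible. By (3.3), $\sum_{i\in F\cap R_j}|z_i|\le\nu_j|c_j|$. For $i\in F\cap S_j$ we have $|y_i|\ge tM$, so (3.5) gives
$$|z_i|=\tau|c_j|\le\frac\tau t|y_i|+4^{1-j}.$$
Therefore
$$\sum_{i\in F}|y_i|\le\|h\|_E+\sum_j\nu_j|c_j|+\frac\tau t\sum_{i\in F}|y_i|+\sum_j2^j4^{1-j}\le5+\frac\tau t\sum_{i\in F}|y_i|.$$
Thus $\|P_Dy\|_\psi\le5t/(t-\tau)$. □

*Proof (The upper estimate in Theorem 3.1)* Take $x,A,y,B,D$ as in Lemma 2.1(1). Since $D$ lies to the right of $B$, a bijection from $B$ onto $D$ takes admissible sets to admissible sets. The norm $\|\cdot\|_\phi$ is symmetric, so $\|P_Bx\|_E\le t^{-1}\|P_Dy\|_E$. By Lemma 3.2,
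$$\|x-P_Ax\|\le\|y\|+(1+t^{-1})\|P_Dy\|_E\le\Big(1+\frac{19(1+t)}{t-\tau}\Big)\|y\|\le\frac{40}{t-\tau}\|y\|.\qquad\square$$

*Proof (The lower estimate in Theorem 3.1)* Given $n$, choose $j$ with $2n\le2^j<4n$. Then $v_j$ is supported in $(n,\infty)$, and
$$\|v_j\|\le\nu_j\le\phi(n)+\log4\le4\omega(n).$$
Take disjoint sets $D,D'\subset S_j$ of cardinality $n$. For $t\le\tau$, the set $D$ is $t$-greedy for $v_j$.

The functional $f(x)=\sum_{i\in D'}x_i-\sum_{i\in D}x_i$ vanishes on every $v_l$. Since $S_j$ is admissible, $|f(h)|\le\|h\|_E$. Hence $\|f\|_{X^*}\le1$, and
$$\|v_j-P_Dv_j\|\ge f(v_j-P_Dv_j)=\tau n.$$
Apply Lemma 2.1(2). □

*Proof (Failure of quasi-greediness in Theorem 3.1)* The functional
$$f(x)=\sum_{i\in S_j}x_i-\frac{\tau2^j}{r_j}\sum_{i\in R_j}x_i$$
vanishes on every $v_l$, and has norm at most $1+2^j/\phi(r_j)\le2$. The set $R_j$ is greedy for $v_j$. However, $\|v_j-P_{R_j}v_j\|\ge\tau2^{j-1}$, whereas $\|v_j\|\le1+j$. □

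## 4 The growth of the residual Lebesgue constant

For a Schauder basis, the boundedness of $\mathbf L_{\rm re}(\cdot,t)$ does not depend on $t$. Nevertheless, monotonicity is the only constraint on how the growth exponent depends on $t$.

**Theorem 4.1** *For every non-increasing $\beta:(0,1]\to[0,1]$, there is a Banach space with a normalized Schauder basis, of basis constant at most $2$, such that*
$$\lim_n\frac{\log\mathbf L_{\rm re}(n,t)}{\log n}=\beta(t)\qquad\text{for every }t\in(0,1].$$

Take $(s_q)$ and $(T_q)$ from Lemma 2.3. Partition $\mathbb N$ into infinite sets $J_q$, and put $p_q=1/\beta(s_q)\in[1,\infty]$. For $\xi\in c_{00}$, let
$$|\!|\!|\xi|\!|\!|=\max\Big\{\|\xi\|_\infty,\ \sup_qT_q^{-1}\big\|\xi|_{J_q}\big\|_{p_q}\Big\}.$$
This norm is $1$-unconditional, and is dominated by the $\ell_1$ norm.

In this section, $R_j=\{i:2^j<i<2^{j+1}\}$ for $j\ge1$. Set
$$\xi_j(x)=x_{2^{j+1}}-\frac{s_q}{|R_j|}\sum_{i\in R_j}x_i\qquad(j\in J_q),$$
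and let $X$ be the completion of $c_{00}$ under $\|x\|=\max\{\|x\|_\infty,|\!|\!|\xi(x)|\!|\!|\}$.

Clearly $\|e_i\|=1$. The sequence $\xi(P_{[1,n]}x)$ consists of an initial segment of $\xi(x)$ and at most one further non-zero entry, of modulus at most $\|x\|_\infty$. So $\|P_{[1,n]}\|\le2$.

*Proof (The upper estimate in Theorem 4.1)* Fix $t$ and $\varepsilon>0$. Take $x,y,B,D$ as in Lemma 2.1(1), with $\|y\|\le1$. At most $\log_2n$ entries of $\xi(P_Bx)$ are non-zero, so
$$\|P_Bx\|\le t^{-1}(1+2\log_2n).$$

Put $\delta_j=|R_j|^{-1}\sum_{i\in R_j\cap D}|y_i|$. If $R_j$ meets $(n,\infty)$, then $|R_j|\ge n/2$. Hence $\sum_j\delta_j\le2$. Let $\eta_j=y_{2^{j+1}}$ if $2^{j+1}\in D$, and $\eta_j=0$ otherwise. Then
$$\|P_Dy\|\le2+|\!|\!|\eta|\!|\!|\le3+\sup_q\theta_q,\qquad\text{where }\theta_q=T_q^{-1}\big\|\eta|_{J_q}\big\|_{p_q}.$$
Since $\eta$ has at most $n$ non-zero entries, $\theta_q\le n^{\beta(s_q)}/T_q$. Thus $\theta_q\le n^{\beta(t)+\varepsilon}$ if $\beta(s_q)\le\beta(t)+\varepsilon$, or if $T_q\ge n$.

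For all other $q$, Lemma 2.3(2) gives $s_q<t$ and $(t-s_q)^{-1}\le C_{t,\varepsilon}+\log n$. Suppose $j\in J_q$ and $2^{j+1}\in D$. Then $|y_i|\le|\eta_j|/t$ for $i\notin D$, so
$$|\eta_j|\le|\xi_j(y)|+\frac{s_q}t|\eta_j|+\delta_j.$$
Taking norms, we get $(1-s_q/t)\theta_q\le3$, and hence $\theta_q\le3(C_{t,\varepsilon}+\log n)$. Altogether, $\mathbf L_{\rm re}(n,t)=O(n^{\beta(t)+\varepsilon})$. □

*Proof (The lower estimate in Theorem 4.1)* Fix $q$ as in Lemma 2.3(1). Given $n$, choose $G\subset J_q$ with $|G|=n$ and $\min G\ge n$. Let
$$y=\sum_{j\in G}\big(\mathbf 1_{R_j}+s_qe_{2^{j+1}}\big),\qquad D=\{2^{j+1}:j\in G\}.$$
Then $\xi(y)=0$, so $\|y\|=1$. The set $D$ is $t$-greedy for $y$, and $\xi(y-P_Dy)=-s_q\mathbf 1_G$. By Lemma 2.1(2), $\mathbf L_{\rm re}(n,t)\ge s_qT_q^{-1}n^{\beta(t)-\varepsilon}$ for every $n$. □

*Remark 4.2* Replace every $s_q$ by a fixed $\tau\in(0,1)$, and $|\!|\!|\cdot|\!|\!|$ by the $\ell_1$ norm. Using $\xi_j(x)$ as a coordinate in place of $x_{2^{j+1}}$, we see that $X$ is isomorphic to $c_0\oplus\ell_1$. The same proofs give $\mathbf L_{\rm re}(n,t)=O(\log n)$ for $t>\tau$, and $\mathbf L_{\rm re}(n,t)\ge\tau n$ for $t\le\tau$.

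## 5 The growth of the Chebyshevian Lebesgue constant

**Theorem 5.1** *A function $\beta:(0,1]\to[0,1]$ is the exponent $\beta_{\rm ch}$ of some basis if and only if it is non-increasing and $\beta(t)\le2\beta(1)$ for all $t$. Every such function is realized by a basis of Hilbert space.*

Here, in contrast to Theorem 4.1, we prescribe only the upper limit, and the examples are Markushevich bases. Quadratic gaps between other parameters of Markushevich bases, not involving $t$, were found in [8, Section 5] and [4].

Necessity follows from the next proposition. It is a variant of the quadratic estimates of Berasategui and Lassalle [7], and we prove it by their separation method [6].

**Proposition 5.2** *For every basis there is $C$ such that $\mathbf L_{\rm ch}(n,t)\le Ct^{-1}\mathbf L_{\rm ch}(n,1)^2$ for all $n$ and $t$.*

*Proof* By the Kadec–Pełczyński criterion [2, Theorem 1.5.6], a bounded set that is bounded away from $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$. The only possible weak cluster point of $(e_i)$ is $0$. So there is a basic subsequence $(e_{i_k})$, with some basis constant $K$.

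Let $Y_N=\operatorname{span}[e_{i_k}:k\ge N]$. If $\lim_N\operatorname{dist}(f,Y_N)<\delta$, there are successive blocks $w_1,w_2$ of this subsequence within distance $\delta$ of $f$. Then $\|w_1\|\le2K\delta$, so $\|f\|\le(2K+1)\delta$. Put $\rho=2K+2$. By compactness, for every finite dimensional $F\subset X$ there is $N$ with
$$\|f\|\le\rho\|f+w\|\qquad(f\in F,\ w\in Y_N). \tag{5.1}$$

Write $L=\mathbf L_{\rm ch}(n,1)$. Let $A$ be $t$-greedy for $x$, and let $z\in X_B$, where $|A|=|B|=n$. Put $y=x-z$ and $M=\max_{i\notin A}|x_i|$. After adding a large multiple of $\mathbf 1_{A\cap B}$ to both $x$ and $z$, we may assume that $A_0=\{i\in A:|x_i|\ge M\}$ contains $A\cap B$.

If $A_0=A$, then $A$ is greedy and we are done. Otherwise let $l=|A\setminus A_0|$, and note that $\mu:=y_l^*\ge tM$. Choose a greedy set $\Gamma$ for $y$ of cardinality $l$, and any $\Gamma'\supset\Gamma$ of cardinality $n$.

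Apply (5.1) to the span $F$ of $x$, $y$ and $X_{A\cup\Gamma'}$. Pick $D\subset\{i_k:k\ge N\}$, disjoint from $A\cup B\cup\Gamma'$, with $|D|=l$. Let $g=\sum_{i\in D}\varepsilon_ie_i$, where $\varepsilon_i=\pm1$ and $\varepsilon_ix_i=\varepsilon_iy_i\ge0$.

For large $c$, the set $\Gamma'$ is greedy for $y-\mu g+c\mathbf 1_{\Gamma'\setminus\Gamma}$, and the best $n$-term error of this vector is at most $\|y\|$. Hence $\|f-\mu g\|\le L\|y\|$ for some $f\in F$. By (5.1), $\mu\|g\|\le(1+\rho)L\|y\|$.

Also, $A_0\cup D$ is greedy for $x+Mg$. Using (5.1) again,
$$\operatorname{dist}(x,X_A)\le\rho\operatorname{dist}(x+Mg,X_{A_0\cup D})\le\rho L\|y+Mg\|\le\rho L\Big(1+\frac{(1+\rho)L}t\Big)\|y\|.\qquad\square$$

For sufficiency we use the following family of examples.

**Proposition 5.3** *Let $k_j\in\mathbb N$, $1\le a_j\le\sqrt{k_j}$ and $s_j\in(0,1]$. Suppose that $d_j=k_j/a_j^2$ increases to infinity, and put $N_j=7\sum_{l<j}k_l$. There is a basis of Hilbert space with the following properties, where $C$ is an absolute constant.*

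1. *$\mathbf L_{\rm ch}(k_j,s_j)\ge a_j^2/7$ for every $j$.*
2. *If $d_j\le n<d_{j+1}$ and $b=(\min\{n,k_j\}/d_j)^{1/2}$, then*
$$\mathbf L_{\rm ch}(n,t)\le C\,\frac{N_j+b^2}{t}\quad\text{for all }t,\qquad \mathbf L_{\rm ch}(n,t)\le C\,\frac{N_j+b}{t-s_j}\quad\text{for }t>s_j.$$

Partition $\mathbb N$ into consecutive intervals $I_j=R_j\cup S_j$, where now $R_j$ and $S_j$ are disjoint sets with $|R_j|=6k_j$ and $|S_j|=k_j$. Let $v_j=\mathbf 1_{R_j}+s_j\mathbf 1_{S_j}$. Let $u_j$ equal $1$ on half of $R_j$, $-1$ on the other half, and $0$ elsewhere. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the standard inner product and norm of coefficient sequences, so $\langle u_j,v_j\rangle=0$.

Let $\Theta_j$ be the operator on $\mathbb R^{I_j}$ that multiplies $u_j$ by $a_j$, divides $v_j$ by $a_j$, and fixes $\{u_j,v_j\}^\perp$. Let $X$ be the Hilbert space of sequences with
$$\|x\|^2=\sum_j\|\Theta_jP_{I_j}x\|_2^2<\infty.$$
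Every $w\in\mathbb R^{I_j}$ satisfies
$$\|w\|^2\le\|w\|_2^2+\langle w,u_j\rangle^2/d_j. \tag{5.2}$$
By orthogonal decomposition, it can also be written as
$$w=h+cv_j,\qquad\|h\|_2\le\|w\|,\qquad|c|\le\|w\|/\sqrt{d_j}. \tag{5.3}$$
Consequently, for $F\subset I_j$,
$$\|P_Fw\|\le\Big(1+\sqrt{|F|/d_j}\Big)\|P_Fw\|_2,\qquad\|P_Fw\|_2\le\Big(1+\sqrt{|F|/d_j}\Big)\|w\|. \tag{5.4}$$
In particular $\|e_i\|,\|e_i^*\|\le2$, and the unit vectors form a basis of $X$. In the next two proofs we fix $j$ and omit it from the notation.

*Proof (The lower estimate in Proposition 5.3)* Take $B\subset R$ with $|B|=k$ and $u=1$ on $B$. The set $S$ is $s$-greedy for $x=v-\mathbf 1_B$, and $\sigma_k(x)\le\|v\|\le\sqrt{7k}/a$. For $p\in X_S$,
$$\|x-p\|\ge\frac{a|\langle x-p,u\rangle|}{\|u\|_2}=\frac{ak}{\sqrt{6k}}.$$
The ratio is at least $a^2/\sqrt{42}\ge a^2/7$. □

*Proof (The upper estimates in Proposition 5.3)* Put $U=\bigcup_{l<j}I_l$ and $Z=\bigcup_{l>j}I_l$, so $|U|=N$. Note that $b\ge1$. For a set with at most $2n$ elements, the factor in (5.4) is at most $4b$ on $I$, and at most $3$ on each later block. Therefore, if $F\cap U=\emptyset$, $|F|\le2n$, $\|y\|\le1$ and $w\in X_F$, then
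$$\|P_Fy\|_2\le4b,\qquad\|P_{F\cap Z}y\|_2\le3, \tag{5.5}$$
$$\|w\|\le4b\|w\|_2,\qquad\|w\|\le3\|w\|_2+|\langle w,u\rangle|/\sqrt d. \tag{5.6}$$

Let $A$ be $t$-greedy for $x$, and let $z\in X_B$, where $|A|=|B|=n$. Assume that $y=x-z$ has norm at most $1$. We must bound $\operatorname{dist}(x,X_A)$.

Put $A'=A\setminus B$, $B'=B\setminus A$, $m=|A'|=|B'|$ and $M=\max_{i\notin A}|x_i|$. The case $m=0$ is trivial, so let $m\ge1$. We have $|y_i|\ge tM$ on $A'$, and $|y_i|\le M$ outside $A\cup B$. In particular $M\le2/t$, and $|z_i|\le4/t$ on $B'$. Define
$$w=P_{B'\setminus U}(x-y),\qquad w'=P_{B'\setminus U}x-P_{(A\cup B)\setminus U}y.$$
Both $x-y-P_{B'}z$ and $w-w'$ lie in $X_A$. Hence
$$\operatorname{dist}(x,X_A)\le1+\frac{8N}t+\Delta,\qquad\text{where }\Delta=\operatorname{dist}(w,X_A)=\operatorname{dist}(w',X_A).$$
If $m\le4N$, then $\Delta\le\|w\|\le32N/t$, and both estimates follow.

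Assume $m>4N$. Applying (5.5) to $A'\setminus U$ gives $M\sqrt m\le5b/t$. Thus
$$\|w\|_2,\ \|w'\|_2\le9b/t. \tag{5.7}$$
By (5.6), $\Delta\le36b^2/t$, which proves the first estimate. For the second, let $\eta=t-s>0$.

*Case 1: $|A\cap R|\ge m/4$.* In this case the Chebyshev step can cancel the component along $u$. Let
$$p=\frac{\langle w,u\rangle}{|A\cap R|}P_Au\in X_A.$$
Then $\langle w-p,u\rangle=0$. Since $|\langle w,u\rangle|\le\sqrt m\|w\|_2$, we have $\|p\|_2\le2\|w\|_2$. By (5.6) and (5.7), $\Delta\le\|w-p\|\le81b/t$.

*Case 2: $|A\cap R|<m/4$.* By (5.3), write $P_Iy=h+cv$ with $\|h\|_2\le1$. Put $V=R\cap(A\cup B)$ and $W=R\setminus V$. We claim that
$$M\sqrt m\le6/\eta. \tag{5.8}$$
At least half of $A'$ lies in $S\cup Z$. If $|A'\cap Z|\ge m/4$, then (5.8) follows from (5.5). Otherwise $|A'\cap S|\ge m/4$. Then $m\le4k$ and $|V|\le5m/4\le5k$, so $|W|\ge k\ge m/4$. Hence there are $i\in A'\cap S$ and $i'\in W$ with $|h_i|,|h_{i'}|\le2/\sqrt m$. It follows that
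$$tM\le|y_i|\le s|c|+\frac2{\sqrt m}\le s|y_{i'}|+\frac4{\sqrt m}\le sM+\frac4{\sqrt m},$$
which proves (5.8).

If $|c|\le2M$, then (5.5) and (5.8) give
$$\|w\|_2\le M\sqrt m+|c|\sqrt m+\|h\|_2+3\le22/\eta.$$
By (5.6), $\Delta\le88b/\eta$.

If $|c|>2M$, then $|h_i|\ge|c|/2$ on $W$, so $|c|\sqrt{|W|}\le2$. Since $\langle\mathbf 1_R,u\rangle=0$,
$$|\langle\mathbf 1_V,u\rangle|\le\min\{|V|,|W|\}\le\sqrt{|V||W|}.$$
Now $P_Rw'=P_{B'\cap R}x-P_Vh-c\mathbf 1_V$, and $|V|\le\min\{2n,6k\}\le9b^2d$. Therefore
$$|\langle w',u\rangle|\le\sqrt{|V|}\,\big(M\sqrt m+1+2\big)\le27b\sqrt d/\eta.$$
By (5.6) and (5.7), $\Delta\le\|w'\|\le54b/\eta$. □

*Proof of Theorem 5.1* Only sufficiency remains. Take $(s_j)$ and $(T_j)$ from Lemma 2.3, and put $\gamma_j=(1-1/j)\beta(s_j)<1$. Apply Proposition 5.3 with $a_j^2=k_j^{\gamma_j}$. The $k_j$ are chosen inductively so that $d_j=k_j^{1-\gamma_j}$ increases and $d_j\ge\max\{T_j,e^{N_j}\}$.

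Fix $t$ and $\varepsilon>0$. By Lemma 2.3(1), for infinitely many $j$,
$$\mathbf L_{\rm ch}(k_j,t)\ge\mathbf L_{\rm ch}(k_j,s_j)\ge\tfrac17k_j^{(1-1/j)(\beta(t)-\varepsilon)}.$$
Thus $\beta_{\rm ch}(t)\ge\beta(t)-\varepsilon$.

Now let $d_j\le n<d_{j+1}$. Then $N_j\le\log n$, $T_j\le n$ and $b^2\le n^{\gamma_j}\le n^{\beta(s_j)}$. If $\beta(s_j)\le\beta(t)+\varepsilon$, the first upper estimate in Proposition 5.3 gives
$$\mathbf L_{\rm ch}(n,t)\le Ct^{-1}\big(\log n+n^{\beta(t)+\varepsilon}\big).$$
Otherwise we use the second estimate and Lemma 2.3(2). Since $\beta(s_j)/2\le\beta(1)\le\beta(t)$,
$$\mathbf L_{\rm ch}(n,t)\le C\big(\log n+n^{\beta(t)}\big)\big(C_{t,\varepsilon}+\log n\big).$$
Hence $\beta_{\rm ch}(t)\le\beta(t)+\varepsilon$. □

The square in Proposition 5.2 can also be attained without logarithmic losses.

**Corollary 5.4** *Let $\tau\in(0,1)$ and $\alpha\in(0,1/2)$. There is a basis of Hilbert space such that $\mathbf L_{\rm ch}(n,t)\le Cn^\alpha/(t-\tau)$ for all $n$ and all $t>\tau$, while $\mathbf L_{\rm ch}(n,\tau)\ge n^{2\alpha}/7$ for infinitely many $n$.*

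*Proof* In Proposition 5.3, take $s_j=\tau$, $a_j=k_j^\alpha$ and $k_1=1$. Let $k_j$ increase so fast that $N_j\le d_j^\alpha$. Then $N_j+b\le2n^\alpha$ whenever $d_j\le n<d_{j+1}$. □
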